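\documentclass{amsart}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\MS}{\mathrm{MS}_{\mathbf r}}
\newcommand{\diag}{\operatorname{diag}}

\title{Divergence rates in multi-resolution low-rank tensor formats}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The multiresolution tensor-train format of Mickelin and Karaman is in general not closed. When a limit tensor outside the format is approximated to accuracy $\eps$, the contributions of the individual grids must grow like $\eps^{-\gamma}$, and we ask how large $\gamma$ can be. For matrices, $\gamma=1$ at every such limit, whatever the ranks and the number of grids. For tensors of order $d\ge3$ on two sufficiently fine grids, we determine the largest exponent exactly for all ranks. With uniform rank $r\ge2$, it is $(d-1)(r-1)+1$ for odd $d$ and $(d-2)(r-1)+2$ for even $d$. A third grid makes the growth exponential: for uniform rank $r\ge7$ on sufficiently fine grids, we construct tensors with $\gamma=2^{\lfloor(d-1)/2\rfloor\lfloor(r-4)/3\rfloor}+2$. For $d=3$, the alternating decomposition algorithm with exact updates needs a number of sweeps doubly exponential in $r$ to reach inverse polynomial accuracy on these tensors.
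\end{abstract}

\section{Introduction}
Large tensors are commonly stored in low-rank formats such as the tensor-train format \cite{Os}. For data with several length-scales, Mickelin and Karaman \cite{MK} proposed storing a sum of tensor trains, one on each of a sequence of nested grids. They found that this can improve compression considerably. They also showed that the resulting format is in general not closed, and that a limit tensor outside the format can only be approached by sums whose terms diverge and cancel.

In this article, we ask how fast the terms must diverge. If the smallest terms that achieve accuracy $\eps$ have norm of order $\eps^{-\gamma}$, we call $\gamma$ the divergence exponent of the tensor. It limits both the speed of the alternating algorithm of \cite{MK} and the accuracy that survives rounding. The basic example in \cite{MK} has $\gamma=1$, and we are not aware of any earlier bound on $\gamma$ for this format.

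Divergence has been studied for other formats. For the canonical format, de Silva and Lim \cite{dSL} showed that it accompanies the failure of best approximations to exist, and Stegeman and De Lathauwer \cite{SdL} studied the shape of the diverging terms. Closest to our question is the work of Hackbusch \cite{Ha}, who considers the strength of divergence in non-closed formats and asks whether it is uniform over the limit tensors. In algebraic complexity, the analogous quantity is the order of approximation of a border rank decomposition \cite{BLR,DL}. It has an exponential upper bound \cite{LL}, and polynomial bounds under commutativity conditions on the slices \cite{GKO}. Franks and Reichenbach \cite{FR} showed that approximate solutions of scaling problems for $3$-tensors can require doubly exponential condition numbers. As in their work, our exponential bound comes from a reduction to diagonal scalings that obey an ill-conditioned linear system. The problem and the reduction are different.

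We find three regimes. For matrices, every limit outside the format has exponent exactly $1$. For $d\ge3$ and two sufficiently fine grids, the largest exponent is one more than the length of the longest walk along the bonds of the train, where each bond may be visited fewer times than the smaller of its two ranks. It is therefore at most linear in $d$ and in the rank. For $d\ge3$ and three or more sufficiently fine grids of rank $r\ge7$, the exponent can be $2^{\Omega(dr)}$. The last case covers the rank vectors $(r,\ldots,r)$ used in the experiments of \cite{MK}. The reason for the jump is that two grids can only compare rates of growth, while three grids can add them.

Section~\ref{sec:notation} fixes notation and Section~\ref{sec:exponent} defines the divergence exponent. Sections~\ref{sec:matrices}, \ref{sec:two} and \ref{sec:three} treat the three regimes, with the two longer proofs placed in Appendices~\ref{app:two} and \ref{app:three}. Section~\ref{sec:applications} draws consequences for computation, and shows that for ranks constant along each train, a constant factor more storage removes the divergence.

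\section{Notation}\label{sec:notation}
Fix a batch size $b_s\ge2$ and put $n=b_s^L$. For $0\le k\le L$, let $V_k\subseteq\R^n$ be the space of vectors that are constant on consecutive blocks of length $b_s^{L-k}$. Thus $\dim V_k=b_s^k$ and $V_0\subset\cdots\subset V_L$. We write $p_k$ for the orthogonal projection onto $V_k$, and $W_k$ for the orthogonal complement of $V_{k-1}$ in $V_k$. The Frobenius norm is $\|\cdot\|$, the spectral norm is $\|\cdot\|_2$, and $e_1,e_2,\ldots$ are standard basis vectors.

A tensor of order $d$ has tensor-train ranks at most $(r_1,\ldots,r_{d-1})$ if its entries can be written as
\[
G_1(i_1)G_2(i_2)\cdots G_d(i_d),\qquad G_\mu(i)\in\R^{r_{\mu-1}\times r_\mu},\quad r_0=r_d=1.
\]
Equivalently, for each \emph{bond} $\mu=1,\ldots,d-1$, the unfolding that separates the first $\mu$ modes from the rest has rank at most $r_\mu$ \cite{Os}. This is a closed condition. We take entries with respect to any convenient orthonormal basis of each mode. We call the basis vectors \emph{letters}, and tuples of letters \emph{words}.

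A rank vector $\mathbf r$ assigns to each level $k$ either positive ranks $r_{k,1},\ldots,r_{k,d-1}$, in which case the level is \emph{active}, or rank zero. Let $\mathcal M_k$ be the set of tensors in $V_k^{\otimes d}$ with these rank bounds. The multiresolution tensor-train format of \cite{MK} is
\[
\MS=\{T_0+\cdots+T_L:\ T_k\in\mathcal M_k\},
\]
and we call the $T_k$ the \emph{scales}. Our $T_k$ is the extension to the finest grid of the tensor stored in \cite{MK}. The two norms differ by a fixed factor, which does not affect exponents.

\section{Divergence exponent}\label{sec:exponent}
We measure the least amount of cancellation needed for a given accuracy.

\begin{definition}
For $T\in\overline{\MS}$ and $\eps>0$, let
\[
K_T(\eps)=\min\Bigl\{\max_k\|T_k\|:\ T_k\in\mathcal M_k,\ \Bigl\|T-\sum_kT_k\Bigr\|\le\eps\Bigr\}.
\]
\end{definition}

The minimum exists because each $\mathcal M_k$ is closed.

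\begin{lemma}\label{lem:exponent}
For nonzero $T\in\overline{\MS}$, there are $c>0$ and a rational number $\gamma(T)\ge0$ such that $K_T(\eps)=(c+o(1))\eps^{-\gamma(T)}$ as $\eps\to0$. Moreover, $\gamma(T)=0$ if and only if $T\in\MS$.
\end{lemma}
\begin{proof}
The function $K_T$ is semialgebraic and at least $(\|T\|-\eps)/(L+1)$. The first claim follows from its Puiseux expansion at $0$ \cite{BPR}. The exponent is zero exactly when $K_T$ is bounded. By compactness, as in \cite[Section~4]{MK}, this happens exactly when $T\in\MS$.
\end{proof}

We call $\gamma(T)$ the \emph{divergence exponent} of $T$, and set $\gamma(0)=0$.

\subsection{Motivating example}
Take $d=b_s=2$, $L=1$ and rank one on both levels. The limit matrix in \cite[Section~4]{MK} is $T=\diag(-1,1)=ef^T+fe^T$, where $e=(1,1)^T/\sqrt2$ and $f=(-1,1)^T/\sqrt2$. We have
\[
\eps^{-1}(e+\eps f)(e+\eps f)^T-\eps^{-1}ee^T=T+\eps ff^T,
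\]
so $\gamma(T)\le1$. Conversely, write the fine scale of any $\eps$-approximation in the basis $e,f$. The coarse scale affects only the $(1,1)$ entry. The fine scale therefore has off-diagonal entries $1+O(\eps)$ and $(2,2)$ entry $O(\eps)$. Since it is singular, its $(1,1)$ entry has size at least of order $\eps^{-1}$. Hence $\gamma(T)=1$.

All our lower bounds follow this pattern. The fine scale is known outside a coarse corner, and its rank forces the hidden entries to be large.

\section{Matrices}\label{sec:matrices}
For $d=2$, the example above already shows the only possible behavior.

\begin{theorem}\label{thm:matrix}
Let $d=2$. For any number of levels and any ranks $r_0,\ldots,r_L$, every $T\in\overline{\MS}\setminus\MS$ has $\gamma(T)=1$.
\end{theorem}
\begin{proof}
We first show $\gamma(T)\le1$. Let $s=r_0+\cdots+r_L$, and let $k(1)\le\cdots\le k(s)$ list each level $k$ exactly $r_k$ times. Call an $n\times s$ matrix graded if its $j$th column lies in $V_{k(j)}$ for every $j$. The elements of $\MS$ are the products $UW^T$ of graded matrices. Gram--Schmidt orthogonalization preserves gradedness. Each element can thus be written as $UCW^T$, with graded $U,W$ whose columns are orthonormal or zero, and with $\|C\|$ at most the norm of the element. By compactness, also $T=UCW^T$ with $U,W$ graded.

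Let $C_{[j]}$ be the principal submatrix of $C$ on the indices $j,\ldots,s$. Choose $D$ such that, for every $j$, the map induced by $D_{[j]}$ from the kernel of $C_{[j]}$ to its cokernel is invertible. A generic $D$ has this property. For $\widetilde C=C+\eps D$, a Schur complement then gives $\|\widetilde C_{[j]}^{-1}\|=O(\eps^{-1})$. Put
\[
Y_j=\widetilde C(:,j{:}s)\,\widetilde C_{[j]}^{-1}\,\widetilde C(j{:}s,:),\qquad Y_{s+1}=0.
\]
Then $Y_1=\widetilde C$ and $\|Y_j\|=O(\eps^{-1})$. The difference $Y_j-Y_{j+1}$ is the rank-one term removed in one step of Gaussian elimination, started from the last pivot. It is supported on the first $j$ rows and columns, so $U(Y_j-Y_{j+1})W^T\in V_{k(j)}^{\otimes2}$. These terms sum to $T+O(\eps)$, which proves $\gamma(T)\le1$.

For the converse, use an orthonormal basis adapted to $V_0\subset\cdots\subset V_L$. There are invertible upper triangular $B_1,B_2$ such that $B_1TB_2^T$ is a partial permutation matrix (the Bruhat normal form, see \cite{Fu}). The map $X\mapsto B_1XB_2^T$ preserves every $\mathcal M_k$ and hence the exponent. We may therefore assume that $T$ is a partial permutation matrix.

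Let $\rho_k$ be the number of its ones outside the corner $V_{k-1}^{\otimes2}$, where $V_{-1}=0$. Suppose that $\rho_k\le r_k+\cdots+r_L$ for all $k$. Distributing the ones among the scales, finest first, then shows $T\in\MS$. So $\rho_k>r_k+\cdots+r_L$ for some $k$.

For any $\eps$-approximation, $S=T_k+\cdots+T_L$ has rank less than $\rho_k$ and is within $\eps$ of $T$ outside the corner. Restrict $S$ to the rows and columns of the $\rho_k$ ones, ordered so that the ones lie on the diagonal. The result is a singular matrix $I+N+\Delta$, where $\|\Delta\|\le\eps$ and $N$ collects the entries of $S$ in the corner. No diagonal position has both its row and its column in $V_{k-1}$, so $N^2=0$. Therefore
\[
1\le\|(I+N)^{-1}\Delta\|_2\le(1+\|S\|)\eps,
\]
and $\gamma(T)\ge1$.
\end{proof}

The number $\rho_k$ is the least rank obtainable by changing the corner of $T$, a quantity familiar from minimal rank completion \cite{Wo}.

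\section{Two levels}\label{sec:two}
For $d\ge3$, the rates of divergence at neighboring bonds constrain each other. The following quantity measures how long a chain of such constraints can be.

\begin{definition}
For positive integers $m=(m_1,\ldots,m_{d-1})$, let $\ell(m)\ge0$ be the greatest length of a sequence $\mu_1,\ldots,\mu_\ell$ of bonds such that $|\mu_{j+1}-\mu_j|=1$ for all $j$ and each bond $\mu$ occurs at most $m_\mu-1$ times.
\end{definition}

\begin{theorem}\label{thm:two}
Let $d\ge3$, let exactly two levels $k<k'$ be active, and put $m_\mu=\min(r_{k,\mu},r_{k',\mu})$.
\begin{enumerate}
\item There is a constant $C$, depending only on $d$ and the ranks, such that for all $T\in\overline{\MS}$ and $0<\eps<\|T\|$,
\[
K_T(\eps)\le C\,\|T\|\,\bigl(\|T\|/\eps\bigr)^{\ell(m)+1}.
\]
\item If $b_s^k\ge2\max_\mu r_{k',\mu}^2$, then some $T\in\overline{\MS}$ has $\gamma(T)=\ell(m)+1$.
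\end{enumerate}
\end{theorem}

We prove Thm.~\ref{thm:two} in Appendix~\ref{app:two}. For uniform ranks, the answer depends on the parity of $d$.

\begin{corollary}\label{cor:two}
Let $d\ge3$, and let exactly two levels $k<k'$ be active, with rank $r$ at every bond and $b_s^k\ge2r^2$. The largest divergence exponent is $1$ if $r=1$. For $r\ge2$, it is
\[
\begin{cases}(d-1)(r-1)+1,&d\text{ odd},\\ (d-2)(r-1)+2,&d\text{ even}.\end{cases}
\]
\end{corollary}
\begin{proof}
For $r=1$, we have $\ell=0$. For $r\ge2$, alternate between bonds $1$ and $2$ until both are used up, then between $3$ and $4$, and so on. If $d$ is odd, this uses all $(d-1)(r-1)$ visits. If $d$ is even, one further step to bond $d-1$ gives length $(d-2)(r-1)+1$. This is optimal, since every other step lands on an even bond, and the even bonds allow $(d-2)(r-1)/2$ visits in total.
\end{proof}

\section{Three or more levels}\label{sec:three}
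With one more level, no polynomial bound on the exponent holds.

\begin{theorem}\label{thm:three}
Let $d\ge3$, $r\ge7$ and $b_s^{L-2}\ge r^2$. Suppose that the levels $L-2,L-1,L$ have rank $r$ at every bond, and let the coarser levels have arbitrary ranks. Put
\[
N=2^{\lfloor(d-1)/2\rfloor\,\lfloor(r-4)/3\rfloor}.
\]
There is an explicit $T\in\overline{\MS}$, with entries in $\{0,1\}$ in suitable orthonormal bases, such that $\gamma(T)=N+2$. Moreover, for an absolute constant $\kappa$,
\begin{equation}\label{eq:three}
K_T(\eps)\ge(r^\kappa\eps)^{-N-2}\qquad\text{whenever }0<\eps\le r^{-\kappa}.
\end{equation}
\end{theorem}

The proof is given in Appendix~\ref{app:three}. As an illustration, take $d=3$ and $r=64$ on sufficiently fine grids. The largest exponent is $127$ with two levels, and it exceeds $2^{20}$ with three.

The next result shows that a single exponential is the right order of growth in $d$, when the rank and the number of active levels are fixed. Its proof is a standard use of quantifier elimination.

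\begin{theorem}\label{thm:upper}
If $\lambda$ levels are active and all ranks are at most $r$, then every $T\in\overline{\MS}$ has $\gamma(T)\le2^{O(d\lambda^4r^4)}$, independently of $b_s$ and $L$.
\end{theorem}
\begin{proof}
The tensor $T$ has tensor-train ranks at most $\lambda r$. Its mode-$\mu$ fibers therefore span a space $U_\mu$ of dimension at most $\lambda^2r^2$. Let $\widehat U_\mu$ be the sum of the spaces $p_kU_\mu$ over the active levels. It contains $U_\mu$, has dimension at most $\lambda^3r^2$, and is invariant under every active $p_k$. Projecting each mode orthogonally onto $\widehat U_\mu$ thus fixes $T$, maps each $\mathcal M_k$ into itself, and increases no norm. So we may restrict to scales in $\bigotimes_\mu\widehat U_\mu$, whose cores have $O(d\lambda^4r^4)$ entries in total.

The inner products of $T$ and the $T_k$ are computed from their cores by the recursion $\Gamma_\mu=\sum_iG_\mu(i)^T\Gamma_{\mu-1}G'_\mu(i)$. Take the entries of the matrices $\Gamma_\mu$ as additional variables. The set $\{(\eps,K):\eps>0,\ K\ge K_T(\eps)\}$ is then the projection of a set defined by polynomials of degree at most $3$ in $M=O(d\lambda^4r^4)$ variables. By \cite[Thm.~14.16]{BPR}, such a projection has a quantifier-free description by polynomials of degree $3^{O(M)}$.

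The graph of $K_T$ lies in the boundary of this set. Hence one of these polynomials, not identically zero, vanishes at $(\eps,K_T(\eps))$ for all small $\eps$. Two of its monomials, $\eps^iK^j$ and $\eps^{i'}K^{j'}$, must then have the same order as $\eps\to0$. This gives $\gamma(T)=(i-i')/(j-j')\le3^{O(M)}$.
\end{proof}

\section{Applications}\label{sec:applications}
This section describes what the exponents imply for computing with the format.

\subsection{Alternating decomposition}
The algorithm of \cite[Section~5]{MK} starts with all scales equal to zero and updates them one at a time, each once per sweep. When the updates are best approximations, the norm of the residual never increases.

\begin{corollary}\label{cor:sweeps}
Consider any iteration that starts from zero, updates one scale at a time and each scale at most once per sweep, and never lets the residual exceed the input in norm. Let $T\in\overline{\MS}$, and let $T'\ne0$ satisfy $\|T'-T\|\le\eps$. On input $T'$, the iteration needs at least $K_T(2\eps)/(2\|T'\|)$ sweeps to reduce the residual to $\eps$.
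\end{corollary}
\begin{proof}
An update changes one scale by the difference of two residuals, and hence by at most $2\|T'\|$. After $M$ sweeps, every scale has norm at most $2M\|T'\|$. An $\eps$-approximation of $T'$ is a $2\eps$-approximation of $T$.
\end{proof}

For $d=3$, the tensor of Thm.~\ref{thm:three} has norm at most $2r$. With $\eps=r^{-\kappa}/4$, Eq.~\eqref{eq:three} shows that at least $2^N/(2r)$ sweeps are needed, where $N=2^{\lfloor(r-4)/3\rfloor}$. This holds for all inputs in a ball of radius $\eps$, and that ball contains tensors that lie exactly in the format.

\subsection{Finite precision}
Let $\gamma(T)>0$, and suppose that each scale is known only to relative accuracy $u$. Take a decomposition with error $\eps$, and multiply its largest scale by $1\pm u$. For one choice of sign, the error becomes at least $(\eps^2+u^2K_T(\eps)^2)^{1/2}$. Whatever decomposition is stored, the worst-case error is therefore at least of order $u^{1/(1+\gamma(T))}$ as $u\to0$. This is the trade-off known from approximate bilinear algorithms \cite{BLR}. A limit matrix outside the format can retain half of the working digits, while the tensor of Thm.~\ref{thm:three} retains only a fraction $1/(N+3)$.

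\subsection{Removing the cancellation}
The divergence is caused by insisting on the prescribed ranks. The Laplacian pyramid of Burt and Adelson \cite{BA} removes it at a bounded cost in storage. When level $k$ has rank $r_k$ at every bond, the format stores $\sum_kb_s^k\bigl(2r_k+(d-2)r_k^2\bigr)$ numbers.

\begin{lemma}
Let level $k$ have rank $r_k$ at every bond, and put $r'_k=2(r_k+\cdots+r_L)$. Every $T\in\overline{\MS}$ is a sum of mutually orthogonal scales with ranks at most $r'_k$. The storage cost for $\mathbf r'$ is at most $4(1-b_s^{-1/2})^{-2}$ times that for $\mathbf r$.
\end{lemma}
\begin{proof}
The maps $D_k=p_k^{\otimes d}-p_{k-1}^{\otimes d}$, with $p_{-1}=0$, are mutually orthogonal projections that sum to the identity. For $T=\sum_jT_j\in\MS$, the tensor $D_kT=D_k(T_k+\cdots+T_L)$ lies in $V_k^{\otimes d}$ and has ranks at most $r'_k$. These properties pass to limits. Young's convolution inequality gives
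\[
\sum_kb_s^k(r'_k)^2\le\frac{4}{(1-b_s^{-1/2})^{2}}\sum_kb_s^kr_k^2,\qquad
\sum_kb_s^kr'_k\le\frac{2}{1-b_s^{-1}}\sum_kb_s^kr_k,
\]
and the first constant is the larger one.
\end{proof}

\section{Conclusion}
We have determined the divergence exponent for all matrices, and its largest value for tensor trains on two sufficiently fine grids. With three or more such grids and rank at least $7$, the exponent can be exponential in both the order and the rank. These are worst-case results, and they do not predict the exponents met in typical data. For three levels, a gap in the dependence on $r$ remains between Thms.~\ref{thm:three} and \ref{thm:upper}, and we do not know whether exponential growth in $d$ occurs for $r\le6$.

\appendix

\section{Proof of Thm.~\ref{thm:two}}\label{app:two}
Write $r'_\mu=r_{k,\mu}$ for the coarse ranks, $r_\mu=r_{k',\mu}$ for the fine ranks, and $\ell=\ell(m)$. We use orthonormal bases of $V_{k'}$ in which every letter is either \emph{coarse} (in $V_k$) or \emph{fine} (orthogonal to $V_k$). Implied constants depend only on $d$ and the ranks.

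\subsection{The upper bound}
By homogeneity and density, it suffices to treat $T\in\MS$ with $\|T\|\le1$. For $0<\eps<1$, we must find an $O(\eps)$-approximation whose scales have norm $O(\eps^{-\ell-1})$. We will write $T$ with bounded cores, so that all the divergence is carried by oblique projections that separate the two scales. We then shrink these projections.

\smallskip\noindent\emph{Step 1: bounded cores.}
Combine the two scales of $T$ into one train with cores $G_\mu$ and bond dimensions $r'_\mu+r_\mu$, using the usual block diagonal formula for a sum. Let $J_\mu=\diag(0,I_{r_\mu})$ for $1\le\mu\le d-1$, and $J_0=J_d=1$. Then
\begin{equation}\label{eq:J}
\begin{aligned}
J_{\mu-1}G_\mu(i)&=G_\mu(i)J_\mu&&\text{for coarse $i$ and }2\le\mu\le d-1,\\
J_{\mu-1}G_\mu(i)J_\mu&=G_\mu(i)&&\text{for fine $i$ and }1\le\mu\le d.
\end{aligned}
\end{equation}
Conversely, suppose that some cores and some idempotents $J_\mu$ of rank $r_\mu$ satisfy Eq.~\eqref{eq:J}. The first identity then holds for fine letters too. So the tensors
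\begin{equation}\label{eq:split}
G_1\cdots G_\mu J_\mu G_{\mu+1}\cdots G_d,\qquad G_1\cdots G_\mu(I-J_\mu)G_{\mu+1}\cdots G_d
\end{equation}
do not depend on the bond $\mu$, and have ranks at most $(r_\mu)$ and $(r'_\mu)$, respectively. The second vanishes on every word with a fine letter. They are thus admissible scales with sum $G_1\cdots G_d$.

Eq.~\eqref{eq:J} is preserved by the substitutions $G_\mu\to R_{\mu-1}G_\mu R_\mu^{-1}$ and $J_\mu\to R_\mu J_\mu R_\mu^{-1}$, where $R_0=R_d=1$. For $1\le\mu<d$ and $\delta>0$, choose $R_\mu$ by
\[
R_\mu^TR_\mu=\sum_iG_\mu(i)^TR_{\mu-1}^TR_{\mu-1}G_\mu(i)+\delta I.
\]
The new cores satisfy $\sum_iG_\mu(i)^TG_\mu(i)\preceq I$ for $\mu<d$, and the norm of the last core tends to $\|T\|$ as $\delta\to0$. We may therefore assume that all cores have norm $O(1)$.

\smallskip\noindent\emph{Step 2: normal form.}
In an orthonormal basis adapted to its range, $J_\mu$ has the form $\bigl[\begin{smallmatrix}I&M\\0&0\end{smallmatrix}\bigr]$. By the singular value decomposition of $M$, a further orthogonal change of basis makes $J_\mu$ block diagonal (cf.\ \cite{Dj}). There are $m_\mu$ blocks $\bigl[\begin{smallmatrix}1&s\\0&0\end{smallmatrix}\bigr]$ with $s\ge0$, and the remaining blocks are scalars $0$ or $1$.

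Eq.~\eqref{eq:J} now constrains each block of $G_\mu(i)$ separately. Consider the block between a $2\times2$ block of $J_{\mu-1}$ with parameter $s$ and one of $J_\mu$ with parameter $s'$. The two conditions say that it lies in
\[
\left\{\begin{bmatrix}a&x\\0&c\end{bmatrix}:\ s'a-x-sc=0\right\}
\qquad\text{and}\qquad
\operatorname{span}\begin{bmatrix}1&s'\\0&0\end{bmatrix},
\]
respectively. If a scalar block is involved, the admissible subspace is either independent of the parameters, or is spanned by $(1,s')$ or by $(-s,1)^T$. In every case, the orthogonal projection onto the admissible subspace is a Lipschitz function of one of the projective points $[1:s:s']$, $[1:s]$, $[1:s']$.

\smallskip\noindent\emph{Step 3: shrinking the parameters.}
Call the $2\times2$ blocks of $J_\mu$ the vertices of layer $\mu$, and add a root $o$ with $s_o=1$. Two vertices are adjacent if they lie in consecutive layers, or if one of them is $o$. Define $t_v\ge0$ by $\max(s_v,1)=\eps^{-t_v}$. For adjacent $u,v$, give the arc $u\to v$ the weight $\min(t_v-t_u,1)$. No cycle has positive weight. Let $\tilde t_v$ be the greatest weight of a walk from $o$ to $v$, which is attained on a simple path. Then $\tilde t_o=0$, and $\tilde t_v-\tilde t_u\ge\min(t_v-t_u,1)$ on every arc. Consequently, for adjacent $u,v$,
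\[
\tilde t_v-\tilde t_u=t_v-t_u\quad\text{if }|t_v-t_u|\le1,
\qquad
\tilde t_v-\tilde t_u\ge1\quad\text{if }t_v-t_u>1.
\]
Put $\tilde s_v=s_v\eps^{t_v-\tilde t_v}\le\eps^{-\tilde t_v}$, and let $\widetilde J_\mu$ be the idempotents with these parameters.

Suppose that $u,v$ are adjacent and $s_v\ge\max(s_u,1)$. Then either $\tilde s_u/\tilde s_v=s_u/s_v$, or both ratios are at most $\eps$. Dividing each projective point in Step~2 by its largest coordinate, we see that it moves by $O(\eps)$. Now project every block of every $G_\mu(i)$ onto its new admissible subspace. The new cores satisfy Eq.~\eqref{eq:J} for the $\widetilde J_\mu$, and they differ from the old ones by $O(\eps)$. Since the cores are bounded, they represent $T+O(\eps)$.

\smallskip\noindent\emph{Step 4: the size of the new scales.}
Let $t^*=\min_\mu\max_{v\in\text{layer }\mu}\tilde t_v$. Using Eq.~\eqref{eq:split} at a bond that attains this minimum, both new scales have norm $O(\eps^{-t^*})$. It remains to show $t^*\le\ell+1$, and we may assume $t^*>0$.

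Take a simple path $o,v_1,v_2,\ldots$ of greatest weight to a vertex with $\tilde t\ge t^*$. Its initial segments also have greatest weight, so $\tilde t_{v_j}\le j$. Let $j$ be the first index with $\tilde t_{v_j}\ge t^*$. The vertices $v_1,\ldots,v_{j-1}$ are distinct, and successive ones lie in consecutive layers. Every layer has a vertex with $\tilde t\ge t^*$, so at most $m_\mu-1$ of $v_1,\ldots,v_{j-1}$ lie in layer $\mu$. Hence $j-1\le\ell$, and $t^*\le j\le\ell+1$. This proves (1).

\subsection{The lower bound}
\emph{Construction.}
Fix a sequence $\mu_1,\ldots,\mu_\ell$ of greatest length. Give layer $\mu$ a set of $r_\mu$ vertices, each with a height $h$, as follows. For every $j$ with $\mu_j=\mu$, there is one vertex of height $j$. A further $r_\mu-m_\mu$ vertices have height $0$. The remaining vertices, of which there is at least one, have height $\ell+1$. Number each layer in order of nonincreasing height, and denote its first vertex by $*$. Layers $0$ and $d$ consist of a single vertex $*$ of height $\ell+1$. Put $\tau_\alpha=\eps^{-h_\alpha}$.

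In mode $\mu$, choose distinct letters $c_{\alpha\beta}$ and $f_{\alpha\beta}$ for all $\alpha$ in layer $\mu-1$ and $\beta$ in layer $\mu$. We take $c_{\alpha\beta}$ coarse if both heights are positive, and all other chosen letters fine. The assumption on $b_s^k$ leaves room for this.

A path $\pi=(\pi_0,\ldots,\pi_d)$ through the layers and a set $\mathcal J\subseteq\{1,\ldots,d\}$ determine a word. Its $\mu$th letter is $f_{\pi_{\mu-1}\pi_\mu}$ if $\mu\in\mathcal J$, and $c_{\pi_{\mu-1}\pi_\mu}$ otherwise. Let $Y^\eps$ be the tensor whose entry at this word is
\begin{equation}\label{eq:weight}
\prod_{\mu\notin\mathcal J}\min(\tau_{\pi_{\mu-1}},\tau_{\pi_\mu})\Big/\prod_{\mu=1}^{d-1}\tau_{\pi_\mu},
\end{equation}
and whose other entries vanish. It is a tensor train with ranks at most $r_\mu$. Its restriction $Z^\eps$ to words of coarse letters uses only vertices of positive height, and so has ranks at most $m_\mu$.

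If $\mu\in\mathcal J$, then the entry in Eq.~\eqref{eq:weight} is at most
\[
\prod_{\nu<\mu}\frac{\min(\tau_{\pi_{\nu-1}},\tau_{\pi_\nu})}{\tau_{\pi_\nu}}
\prod_{\nu>\mu}\frac{\min(\tau_{\pi_{\nu-1}},\tau_{\pi_\nu})}{\tau_{\pi_{\nu-1}}}\le1.
\]
The same bound holds if the $\mu$th letter is a fine $c_{\alpha\beta}$, since its factor in Eq.~\eqref{eq:weight} is $1$. Every nonzero entry of $Y^\eps-Z^\eps$ is thus a nonnegative integer power of $\eps$. The limit
\[
T=\lim_{\eps\to0}(Y^\eps-Z^\eps)\in\overline{\MS}
\]
therefore exists, and $Y^\eps-Z^\eps=T+O(\eps)$. By (1), we only need to show $\gamma(T)\ge\ell+1$.

\smallskip\noindent\emph{The hidden submatrices.}
Let $Y=Y_1\cdots Y_d$ be the fine scale of any $\eps$-approximation of $T$, written with bond dimensions $r_\mu$, and let $\eps$ be small. On every word with a fine letter, $Y=Y^\eps+O(\eps)$.

For each bond $\mu$, define four $r_\mu\times r_\mu$ matrices. Row $\alpha$ of $A_\mu$ is $Y_1\cdots Y_\mu$ evaluated at $(c_{**},\ldots,c_{**},c_{*\alpha})$. Column $\beta$ of $B_\mu$ is $Y_{\mu+1}\cdots Y_d$ evaluated at $(c_{\beta*},c_{**},\ldots,c_{**})$. The matrices $A'_\mu$ and $B'_\mu$ are defined in the same way, with $f_{*\alpha}$ and $f_{\beta*}$ in place of $c_{*\alpha}$ and $c_{\beta*}$. By Eq.~\eqref{eq:weight},
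\[
A'_\mu B_\mu=I+O(\eps),\qquad A_\mu B'_\mu=I+O(\eps),\qquad A'_\mu B'_\mu=\diag(\tau_\alpha^{-1})+O(\eps).
\]
All four matrices are therefore invertible. The matrix $S_\mu=A_\mu B_\mu$ is a submatrix of an unfolding of $Y$. For the $\alpha$th vertex of layer $\mu$, let $\sigma(\alpha)$ be the $\alpha$th largest singular value of $S_\mu$, so that $\sigma(\alpha)\le\|Y\|$. We have
\[
S_\mu^{-1}=(A'_\mu B_\mu)^{-1}A'_\mu B'_\mu(A_\mu B'_\mu)^{-1}=\diag(\tau_\alpha^{-1})+O(\eps).
\]
This is within $O(\eps)$ of a matrix of rank $r_\mu-m_\mu$. Hence
\begin{equation}\label{eq:base}
1/\sigma(\alpha)=O(\eps)\qquad\text{if }h_\alpha\ge1.
\end{equation}

\smallskip\noindent\emph{Comparing consecutive layers.}
Let $2\le\mu\le d-1$. For an $r_{\mu-1}\times r_\mu$ matrix $X$ with $\|X\|=1$, put $Y_\mu(X)=\sum_{\alpha,\beta}X_{\alpha\beta}Y_\mu(c_{\alpha\beta})$. Let $X^\ge$ keep the entries of $X$ with $h_\alpha\ge h_\beta$, and let $X^\le$ keep those with $h_\alpha\le h_\beta$. By Eq.~\eqref{eq:weight},
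\[
A_{\mu-1}Y_\mu(X)B'_\mu=X^\ge+O(\eps),\qquad A'_{\mu-1}Y_\mu(X)B_\mu=X^\le+O(\eps).
\]
Also $B_\mu=B'_\mu(A_\mu B'_\mu)^{-1}S_\mu$ and $A_{\mu-1}=S_{\mu-1}(A'_{\mu-1}B_{\mu-1})^{-1}A'_{\mu-1}$. Computing $A_{\mu-1}Y_\mu(X)B_\mu$ in two ways gives
\begin{equation}\label{eq:intertwine}
\bigl(X^\ge+O(\eps)\bigr)S_\mu=S_{\mu-1}\bigl(X^\le+O(\eps)\bigr).
\end{equation}

Take $\alpha$ in layer $\mu-1$ and $\beta$ in layer $\mu$, with $h_\alpha>h_\beta$. By counting dimensions, there is a unit vector $y$ that is supported on the indices $\le\alpha$ and lies in the span of the left singular vectors of $S_{\mu-1}$ with indices $\ge\alpha$. Likewise, there is a unit vector $w$ that is supported on the indices $\ge\beta$ and lies in the span of the first $\beta$ left singular vectors of $S_\mu$. Then
\[
\|y^TS_{\mu-1}\|\le\sigma(\alpha),\qquad\|S_\mu^{-1}w\|\le1/\sigma(\beta).
\]
For $X=yw^T$, we have $X^\ge=X$ and $X^\le=0$. Multiplying Eq.~\eqref{eq:intertwine} by $y^T$ on the left and $S_\mu^{-1}w$ on the right gives $1+O(\eps)=O(\eps)\,\sigma(\alpha)/\sigma(\beta)$. That is,
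\begin{equation}\label{eq:step}
\sigma(\beta)=O(\eps)\,\sigma(\alpha).
\end{equation}
Transposing Eq.~\eqref{eq:intertwine} gives the same conclusion when the higher vertex $\alpha$ is in layer $\mu$ and $\beta$ is in layer $\mu-1$.

Finally, follow the vertices of heights $1,\ldots,\ell$, and end at the vertex $*$ of a neighboring bond, which exists since $d\ge3$. If $\ell=0$, take any vertex $*$ of a bond. Eq.~\eqref{eq:base} and $\ell$ applications of Eq.~\eqref{eq:step} give $1/\|Y\|=O(\eps^{\ell+1})$. This proves (2). \qed

\section{Proof of Thm.~\ref{thm:three}}\label{app:three}
If $d$ is even, we take the tensor of order $d-1$ and append a unit vector $e\in V_0$ as a last factor. Tensoring with $e$ and contracting with $e$ carry approximations back and forth without increasing errors or norms. We may therefore assume $d=2q+1$. Put $s=\lfloor(r-4)/3\rfloor$, so that $N=2^{qs}$.

The idea is to make the finest scale reveal one hidden train in three different bases. The changes of basis will be forced to be diagonal. Their exponents then satisfy linear relations, which we arrange to produce repeated doubling.

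\subsection{Construction}
For $1\le j\le q$, let $\mathcal P_j$ be the following list of $3s+4$ points, padded to length $r$ with copies of $(0,0)$:
\begin{itemize}
\item the corners $(0,0)$, $(N,0)$, $(0,N)$;
\item the points $(t,0)$, $(0,t)$, $(t,t)$ for $t=2^k$, $(j-1)s\le k<js$;
\item the point $(2^{js},0)$.
\end{itemize}
All of them lie in the triangle $x,y\ge0$, $x+y\le N$. Layers $2j-1$ and $2j$ each have $r$ vertices $u=1,\ldots,r$, whose positions $(x_u,y_u)$ are given by $\mathcal P_j$.

For $u$ in layer $\mu-1$ and $v$ in layer $\mu$, where $2\le\mu\le d-1$, consider the three numbers
\begin{equation}\label{eq:triple}
x_u+y_u,\qquad x_u+y_v,\qquad x_v+y_v,
\end{equation}
and let $\omega_{uv}$ be their minimum. Set $A_{uv}$, $B_{uv}$, $C_{uv}$ equal to $1$ if the first, second or third number, respectively, equals $\omega_{uv}$, and equal to $0$ otherwise.

For any $v$, choosing $u$ at $(0,0)$, $(0,N)$ or $(N,0)$ gives $A_{uv}=1$, $B_{uv}=1$ or $C_{uv}=1$, respectively. For any $u$, the same is true of $v$ at $(0,N)$, $(N,0)$ or $(0,0)$. For each $H\in\{A,B,C\}$ and each vertex, we can thus fix a \emph{left path} from layer $1$ to the vertex and a \emph{right path} from the vertex to layer $d-1$, using only pairs with $H_{uv}=1$.

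Choose $r^2$ letters $i_{uv}\in V_{L-2}$ and one letter $g\in W_{L-1}$. Let $E,F,G$ be $n\times r$ matrices with orthonormal columns in $V_{L-2}$, $W_{L-1}$ and $W_L$, respectively. For a tensor $S$ and a word $w=(w_2,\ldots,w_{d-1})$ in the middle modes, write $S(w)$ for the corresponding $n\times n$ slice. Call $w$ \emph{ordinary} if all its letters are of the form $i_{uv}$. Call it \emph{marked} if its last letter is $g$ and the others are of the form $i_{uv}$.

For $H\in\{A,B,C\}$, define cores $H_\mu(i_{uv})=H_{uv}e_ue_v^T$. For ordinary $w$, put $H(w)=H_2(w_2)\cdots H_{d-1}(w_{d-1})$. Our tensor is
\begin{equation}\label{eq:T}
T(w)=\begin{cases}
G\,A(w)E^T+F\,B(w)F^T+E\,C(w)G^T,&w\text{ ordinary},\\
F\,B_2(w_2)\cdots B_{d-2}(w_{d-2})E^T,&w\text{ marked},\\
0,&\text{otherwise},
\end{cases}
\end{equation}
where an empty product is $I$. For $d=3$, we have $\|T\|^2\le3r^2+r$.

\subsection{The upper bound}
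On layer $\mu$, let $\Theta_\mu=\diag(\eps^{1+x_u})$ and $\Phi_\mu=\diag(\eps^{1+y_u})$. Define
\[
B^\eps_\mu(i_{uv})=\eps^{x_u+y_v-\omega_{uv}}e_ue_v^T,\qquad
A^\eps_\mu=\Phi_{\mu-1}B^\eps_\mu\Phi_\mu^{-1},\qquad
C^\eps_\mu=\Theta_{\mu-1}^{-1}B^\eps_\mu\Theta_\mu.
\]
By Eq.~\eqref{eq:triple}, $H^\eps_\mu=H_\mu+O(\eps)$ for each $H$. For ordinary $w$, put $Z(w)=\Theta_1^{-1}B^\eps(w)\Phi_{d-1}^{-1}$. Then
\[
\Phi_1\Theta_1Z(w)=A^\eps(w),\qquad\Theta_1Z(w)\Phi_{d-1}=B^\eps(w),\qquad Z(w)\Phi_{d-1}\Theta_{d-1}=C^\eps(w).
\]
The first identity shows $Z(w)=O(\eps^{-N-2})$. On ordinary words, set
\begin{align*}
T_L(w)&=(E+F\Theta_1+G\Phi_1\Theta_1)\,Z(w)\,(E^T+\Phi_{d-1}\Theta_{d-1}G^T),\\
T_{L-1}(w)&=-F\Theta_1\,Z(w)\,(E^T-\Phi_{d-1}F^T),\\
T_{L-2}(w)&=-E\,Z(w)\,E^T.
\end{align*}
Their sum is
\[
GA^\eps(w)E^T+FB^\eps(w)F^T+EC^\eps(w)G^T+(F\Theta_1+G\Phi_1\Theta_1)C^\eps(w)G^T,
\]
which equals $T(w)+O(\eps)$. On marked words, set
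\[
T_{L-1}(w)=F\,B_2^\eps(w_2)\cdots B^\eps_{d-2}(w_{d-2})\,(E^T-\Phi_{d-1}F^T).
\]
This only adds one slice to core $d-1$ of $T_{L-1}$, and it also equals $T(w)+O(\eps)$. Let all other slices vanish. The three scales lie on the required grids and have ranks at most $r$. Hence $T\in\overline{\MS}$ and $\gamma(T)\le N+2$.

\subsection{The lower bound}
From now on, $O(\eps)$ denotes a quantity of norm at most $r^c\eps$ for an absolute constant $c$. We assume $\eps\le r^{-\kappa}$, with $\kappa$ a sufficiently large absolute constant. Let $\sum_kT_k$ be any $\eps$-approximation of $T$, and write
\[
T_L(w)=XZ(w)Y^T,\qquad T_{L-1}(w)=X'Z'(w)Y'^T.
\]
Here $X,Y,X',Y'$ are $n\times r$ matrices, and $Z(w)=Z_2(w_2)\cdots Z_{d-1}(w_{d-1})$ and $Z'(w)$ are products of $r\times r$ cores. Of the remaining scales, we use only that they lie in $V_{L-2}^{\otimes d}$.

\smallskip\noindent\emph{Step 1: three views of $Z$.}
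Multiplication by $G^T$ kills every scale but the finest. For ordinary $w$, this gives
\[
G^TXZ(w)Y^T=A(w)E^T+O(\eps).
\]
For each vertex $v$ of layer $d-1$, its left path supplies a word and a row in which $A(w)$ equals $e_v^T$. Stacking these $r$ rows gives $MY^T=E^T+O(\eps)$ for a square matrix $M$. After moving an invertible factor from $Y$ into $Z_{d-1}$, we may assume $Y^TE=I$ and $Y=E+O(\eps)$. The same argument applied to $T(w)G=EC(w)$, with right paths, lets us assume $E^TX=I$ and $X=E+O(\eps)$.

The matrix $\Pi=F^T-(F^TX)E^T$ is bounded and satisfies $\Pi X=0$ and $\Pi F=I$. Only $T_L$ and $T_{L-1}$ can be nonzero on marked words, and there we obtain
\[
\Pi X'Z'(w)Y'^T=B_2(w_2)\cdots B_{d-2}(w_{d-2})E^T+O(\eps).
\]
Using the left paths to layer $d-2$, we may likewise assume $Y'^TE=I$ and $Y'=E+O(\eps)$. Put $\Pi'=F-E(Y'^TF)$, so that $Y'^T\Pi'=0$ and $F^T\Pi'=I$. The map $S\mapsto F^TS\Pi'$ then kills the slices of every scale but the finest.

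Altogether, for ordinary $w$ and each $H\in\{A,B,C\}$,
\begin{equation}\label{eq:views}
X_HZ(w)Y_H=H(w)+O(\eps),
\end{equation}
where
\[
(X_A,Y_A)=(G^TX,I),\qquad(X_B,Y_B)=(F^TX,Y^T\Pi'),\qquad(X_C,Y_C)=(I,Y^TG).
\]
Both $X_B$ and $Y_B=Y^TF-Y'^TF$ are $O(\eps)$.

\smallskip\noindent\emph{Step 2: from words to cores.}
We form interface matrices, as in cross approximation \cite{OT}. Let row $v$ of $R^H_\mu$ be $e_u^TX_HZ_2\cdots Z_\mu$, evaluated along the left path of $v$, where $u$ is the start of that path. Let column $v$ of $Q^H_\mu$ be $Z_{\mu+1}\cdots Z_{d-1}Y_He_{u'}$, evaluated along the right path of $v$, where $u'$ is its end. By Eq.~\eqref{eq:views},
\[
R^H_\mu Q^H_\mu=I+O(\eps),\qquad R^H_{\mu-1}Z_\mu(i_{uv})Q^H_\mu=H_\mu(i_{uv})+O(\eps).
\]
Hence the $R^H_\mu$ are invertible, and
\begin{equation}\label{eq:cores}
R^H_{\mu-1}Z_\mu(i_{uv})(R^H_\mu)^{-1}=H_{uv}e_ue_v^T+O(\eps).
\end{equation}
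Since $R_1^H=X_H$ and $Q^H_{d-1}=Y_H$, we also have
\begin{equation}\label{eq:ends}
R^B_1(R^C_1)^{-1}=O(\eps),\qquad R^A_{d-1}=I+O(\eps),\qquad R^A_{d-1}(R^B_{d-1})^{-1}=O(\eps).
\end{equation}
Moreover, $E^TT_L(w)E=Z(w)$, so $R^C_{d-1}$ is a submatrix of an unfolding of $T_L$. In particular,
\begin{equation}\label{eq:norm}
\|R^C_{d-1}\|_2\le2\|T_L\|.
\end{equation}
Eqs.~\eqref{eq:cores}--\eqref{eq:norm} remain true if each $R^H_\mu$ is multiplied on the left by a matrix $I+O(\eps)$.

\smallskip\noindent\emph{Step 3: the changes of basis are diagonal.}
Let $\mu=2j$. Layers $\mu-1$ and $\mu$ carry the same list, so $A_{uu}=B_{uu}=C_{uu}=1$. Put
\[
U=\sum_{u=1}^rZ_\mu(i_{uu}),\qquad U'=\sum_{u=1}^ru\,Z_\mu(i_{uu}).
\]
By Eq.~\eqref{eq:cores}, $R^H_{\mu-1}U(R^H_\mu)^{-1}=I+O(\eps)$. We may therefore replace $R^H_\mu$ by $R^H_{\mu-1}U$, for each $H$. Then
\[
R^H_{\mu-1}\,U'U^{-1}\,(R^H_{\mu-1})^{-1}=\diag(1,\ldots,r)+O(\eps).
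\]
So $U'U^{-1}$ has simple real eigenvalues $\lambda_u=u+O(\eps)$. For each $H$, a matrix $I+O(\eps)$ conjugates the left side to $\diag(\lambda_u)$. Multiply both $R^H_{\mu-1}$ and $R^H_\mu$ on the left by this matrix.

Now $R^A_{\mu-1}(R^B_{\mu-1})^{-1}$ and $R^B_{\mu-1}(R^C_{\mu-1})^{-1}$ commute with $\diag(\lambda_u)$, and so they are exactly diagonal. They also equal the corresponding matrices on layer $\mu$. After doing this for every $j$, we have on every layer
\[
R^B_\mu(R^C_\mu)^{-1}=\diag(\theta_u),\qquad R^A_\mu(R^B_\mu)^{-1}=\diag(\phi_u),
\]
with the same nonzero numbers $\theta_u,\phi_u$ on layers $2j-1$ and $2j$.

Compare the $(u,v)$ entries of Eq.~\eqref{eq:cores} for the three choices of $H$. For all $u,v$ in consecutive layers, there is a number $\zeta_{uv}$ with
\begin{equation}\label{eq:web}
\zeta_{uv}\,(\theta_u\phi_u,\ \theta_u\phi_v,\ \theta_v\phi_v)=(A_{uv},B_{uv},C_{uv})+O(\eps).
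\end{equation}

\smallskip\noindent\emph{Step 4: repeated squaring.}
Write $a\simeq b$ if $a/b=1+O(\eps)$. Two points of the same list $\mathcal P_j$ can be inserted into Eq.~\eqref{eq:web} in either order. If two of the numbers in Eq.~\eqref{eq:triple} are equal, then for one of the orders they are both minimal. Hence, within each list,
\begin{align*}
x_u=x_v&\ \Longrightarrow\ \theta_u\simeq\theta_v,\\
y_u=y_v&\ \Longrightarrow\ \phi_u\simeq\phi_v,\\
x_u+y_u=x_v+y_v&\ \Longrightarrow\ \theta_u\phi_u\simeq\theta_v\phi_v.
\end{align*}
If $u\in\mathcal P_j$ and $v\in\mathcal P_{j+1}$ have the same position, then $A_{uv}=B_{uv}=C_{uv}=1$. So $\theta_u\simeq\theta_v$ and $\phi_u\simeq\phi_v$ in this case as well.

Label the vertices of a list by their positions, and write $o=(0,0)$. Let $t=2^k$ with $(j-1)s\le k<js$, and put $\rho=\theta_{(t,0)}/\theta_o$ in $\mathcal P_j$. The three implications give, in turn,
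\begin{align*}
\theta_{(t,0)}&=\rho\theta_o,&\phi_{(t,0)}&\simeq\phi_o,\\
\theta_{(0,t)}&\simeq\theta_o,&\phi_{(0,t)}&\simeq\rho\phi_o,\\
\theta_{(t,t)}&\simeq\rho\theta_o,&\phi_{(t,t)}&\simeq\rho\phi_o,\\
\theta_{(2t,0)}&\simeq\rho^2\theta_o,&\phi_{(2t,0)}&\simeq\phi_o.
\end{align*}
Let $\rho_k=|\theta_{(2^k,0)}/\theta_o|$, evaluated in $\mathcal P_{\lceil k/s\rceil}$ for $k\ge1$ and in $\mathcal P_1$ for $k=0$. Passing from one list to the next changes this ratio by a factor $1+O(\eps)$. Hence $\rho_{k+1}\le2\rho_k^2$ for $0\le k<qs$. For $u=(1,0)$ and $v=o$, we have $B_{uv}=0$ and $C_{uv}=1$, so Eq.~\eqref{eq:web} gives $\rho_0=O(\eps)$. It follows that
\[
\rho_{qs}\le(2\rho_0)^N\le(r^c\eps)^N.
\]

By Eq.~\eqref{eq:ends}, $\theta_o=O(\eps)$ in the first list, and therefore $|\theta_o|\le2^qO(\eps)$ in the last. Eq.~\eqref{eq:ends} also gives $\phi_o=O(\eps)$ in the last list. For the vertex $v=(2^{qs},0)$ of that list,
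\[
|\theta_v\phi_v|\le2\rho_{qs}|\theta_o\phi_o|\le2^{q+1}(r^c\eps)^{N+2},
\]
after enlarging $c$ if necessary. Finally, $R^C_{d-1}=\diag(\theta_u\phi_u)^{-1}R^A_{d-1}$ and $R^A_{d-1}=I+O(\eps)$. By Eq.~\eqref{eq:norm},
\[
\|T_L\|\ge\frac1{4|\theta_v\phi_v|}\ge2^{-q-3}(r^c\eps)^{-N-2}.
\]
Since $q\le N$, the factor $2^{-q-3}$ is absorbed by a larger absolute exponent $\kappa$. This proves Eq.~\eqref{eq:three}, and with the upper bound it gives $\gamma(T)=N+2$. \qed

\begin{thebibliography}{99}
\bibitem{BPR} S.~Basu, R.~Pollack and M.-F.~Roy, \emph{Algorithms in Real Algebraic Geometry}, 2nd ed., Springer, 2006.
\bibitem{BLR} D.~Bini, G.~Lotti and F.~Romani, \emph{Approximate solutions for the bilinear form computational problem}, SIAM J. Comput. 9 (1980).
\bibitem{BA} P.~J.~Burt and E.~H.~Adelson, \emph{The Laplacian pyramid as a compact image code}, IEEE Trans. Commun. 31 (1983).
\bibitem{dSL} V.~de Silva and L.-H.~Lim, \emph{Tensor rank and the ill-posedness of the best low-rank approximation problem}, SIAM J. Matrix Anal. Appl. 30 (2008).
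\bibitem{Dj} D.~\v{Z}.~Djokovi\'c, \emph{Unitary similarity of projectors}, Aequationes Math. 42 (1991).
\bibitem{DL} P.~Dutta and V.~Lysikov, \emph{Recent advances in debordering methods}, arXiv:2510.13049.
\bibitem{FR} C.~Franks and P.~Reichenbach, \emph{Barriers for recent methods in geodesic optimization}, arXiv:2102.06652.
\bibitem{Fu} W.~Fulton, \emph{Flags, Schubert polynomials, degeneracy loci, and determinantal formulas}, Duke Math. J. 65 (1992).
\bibitem{GKO} S.~Ganesh, P.~Koiran and R.~Oliveira, \emph{Polynomial bounds on degeneration order from commutativity properties of tensor slices}, arXiv:2608.10179.
\bibitem{Ha} W.~Hackbusch, \emph{A note on nonclosed tensor formats}, Vietnam J. Math. 48 (2020).
\bibitem{LL} T.~Lehmkuhl and T.~Lickteig, \emph{On the order of approximation in approximative triadic decompositions of tensors}, Theoret. Comput. Sci. 66 (1989).
\bibitem{MK} O.~Mickelin and S.~Karaman, \emph{Multi-resolution low-rank tensor formats}, arXiv:1908.11413.
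\bibitem{Os} I.~V.~Oseledets, \emph{Tensor-train decomposition}, SIAM J. Sci. Comput. 33 (2011).
\bibitem{OT} I.~V.~Oseledets and E.~E.~Tyrtyshnikov, \emph{TT-cross approximation for multidimensional arrays}, Linear Algebra Appl. 432 (2010).
\bibitem{SdL} A.~Stegeman and L.~De Lathauwer, \emph{Are diverging CP components always nearly proportional?}, arXiv:1110.1988.
\bibitem{Wo} H.~J.~Woerdeman, \emph{Minimal rank completions for block matrices}, Linear Algebra Appl. 121 (1989).
\end{thebibliography}

\end{document}
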